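# A Sharp Sample-size Threshold for Maximum Likelihood in Exponential Family-based Cognitive Diagnostic Models with Many Weakly Dependent Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Gu (2024) proved that exponential family-based cognitive diagnostic models (ExpCDMs) are identifiable, and deduced consistency of the marginal maximum likelihood estimator (MLE) for a fixed number $K$ of attributes. We determine how far this consistency extends as $K\to\infty$. We assume a uniform version of their identifiability conditions, a $\mathbf Q$-matrix with bounded row and column sums, compact parameter spaces, and weakly dependent attributes. Accuracy is measured by the average error of the item parameters. We give a formula for a critical sample size $N^*$, which is exponential in $K$ but exponentially smaller than the number $2^K$ of latent classes. For ExpDINA models and for models with a free dispersion parameter, the MLE is inconsistent whenever $K^4\le N\le(1-\varepsilon)N^*$. In this range it nearly maximizes the biased objective of the joint MLE. Conversely, the MLE is consistent if $N/N^*\to\infty$. For Normal, lognormal, Gamma and similar continuous responses, $N\ge(1+\varepsilon)N^*$ suffices, so the threshold is exact up to a factor $1+o(1)$. The barrier belongs to the estimator: a blockwise likelihood method is consistent whenever $N\to\infty$.

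**Keywords:** Cognitive diagnostic model; Exponential family; Incidental parameters; Marginal maximum likelihood; Phase transition; $\mathbf Q$-matrix.

## 1 Introduction

A cognitive diagnostic model (CDM) explains the responses to $J$ test items by $K$ binary attributes, with a $\mathbf Q$-matrix recording which attributes each item measures. Lee and Gu (2024) extended these models to arbitrary response types, including response times and counts. They showed that two single-attribute items per attribute, together with further items separating the attribute patterns, identify the model. Their Proposition 4 turns this into consistency of the marginal MLE, in which all $2^K$ class proportions are estimated freely.

That proposition keeps $K$ fixed while the sample size $N$ grows. In fine-grained assessments, however, the classes can outnumber the examinees. One TIMSS dataset has 757 students and $2^{13}=8192$ classes (Gu and Xu, 2019). The individual proportions cannot then be estimated accurately. One might still hope to estimate the item parameters, because there are only $O(K)$ of them and every examinee carries information about each one.

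Existing theory treats other regimes. The joint MLE regards each examinee's attributes as parameters, and it is typically biased when the information per examinee is bounded (Neyman and Scott, 1948; Bryant and Williamson, 1978). The classical remedy is to estimate the latent distribution instead (Kiefer and Wolfowitz, 1956), but its guarantee assumes a fixed latent space. For growing $K$ and binary responses, Gu and Xu (2019) select a sparse set of patterns by penalized likelihood. Gu and Xu (2023) prove consistency of the joint MLE when the number of items per attribute diverges and every pattern occurs in the sample. Cui and Xu (2026) study marginal likelihood for long tests with a Gaussian working distribution. To our knowledge, the sample size needed by the saturated marginal MLE has not been determined when each attribute has boundedly many items.

This paper makes three contributions, under the conditions of Section 2. *First*, we prove a lower bound for ExpDINA and dispersion models. For sample sizes between $K^4$ and $(1-\varepsilon)N^*$, the MLE of the item parameters is inconsistent, although the model is identifiable and correctly specified. *Second*, we prove a matching upper bound. It matches up to a factor $1+o(1)$ for the usual continuous families, and up to any diverging factor for the others. *Third*, we show that the exponential requirement persists without weak dependence, and that a simple estimator avoids it.

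Section 2 states the model and the conditions. Section 3 presents the results, Section 4 computes the threshold in an example, and Section 5 discusses limitations. All proofs are in the Supplementary Material at the end.

## 2 ExpCDMs with Many Attributes

### 2.1 General Model Setup

Fix a minimal exponential family
$$g(y;\boldsymbol\eta)=\exp\{\boldsymbol\eta^\top\mathbf T(y)-\psi(\boldsymbol\eta)\}$$
of densities with respect to a $\sigma$-finite measure $\nu$, with open natural parameter space $\mathcal H$. The matrix $\mathbf Q\in\{0,1\}^{J\times K}$ is known. Write $[K]=\{1,\dots,K\}$ and $\mathrm{pa}(j)=\{k:q_{j,k}=1\}$.

Item $j$ has a parameter $\boldsymbol\theta_j\in\Theta_j$. Given the attribute pattern $\mathbf A=\boldsymbol\alpha\in\{0,1\}^K$, its natural parameter is $\boldsymbol\eta_{j,\boldsymbol\alpha}=\boldsymbol\eta_j(\boldsymbol\theta_j,\boldsymbol\alpha_{\mathrm{pa}(j)})$. For $\boldsymbol\theta\in\Theta=\prod_j\Theta_j$ and a probability vector $\mathbf p$ on $\{0,1\}^K$, put
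$$
f_{\boldsymbol\theta}(\mathbf y\mid\boldsymbol\alpha)=\prod_{j=1}^Jg(y_j;\boldsymbol\eta_{j,\boldsymbol\alpha}),\qquad
f_{\boldsymbol\theta,\mathbf p}(\mathbf y)=\sum_{\boldsymbol\alpha}p_{\boldsymbol\alpha}f_{\boldsymbol\theta}(\mathbf y\mid\boldsymbol\alpha).
$$
The observations $\mathbf Y_1,\dots,\mathbf Y_N$ are independent copies of $\mathbf Y=(Y_1,\dots,Y_J)$, which has density $f_0=f_{\boldsymbol\theta^0,\mathbf p^0}$. Define the profile log-likelihood and the estimation error by
$$
L_N(\boldsymbol\theta)=\max_{\mathbf p}\frac1N\sum_{i=1}^N\log\frac{f_{\boldsymbol\theta,\mathbf p}(\mathbf Y_i)}{f_0(\mathbf Y_i)},\qquad
\mathrm{err}(\boldsymbol\theta)=\frac1J\sum_{j=1}^J\|\boldsymbol\theta_j-\boldsymbol\theta_j^0\|.
$$
The MLE $\widehat{\boldsymbol\theta}$ is any global maximizer of $L_N$ over $\Theta$. We call it *consistent* if $\mathrm{err}(\widehat{\boldsymbol\theta})\to0$ in probability.

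We consider a sequence of models and sample sizes indexed by $K\to\infty$. The constants $c_0>0$ and $M<\infty$ below do not depend on $K$.

**A.** $\mathbf Q=[\mathbf I_K,\mathbf I_K,\mathbf Q^{*\top}]^\top$, and every row and column of $\mathbf Q$ contains between $1$ and $M$ ones.

**B.** Each attribute $k$ has an effect of size at least $c_0$ on items $k$ and $K+k$, and on some item $j>2K$. This means that, for each of these items, two patterns differing only in coordinate $k$ have true natural parameters at distance at least $c_0$.

**C.** The pairs $(\Theta_j,\boldsymbol\eta_j)$ come from a fixed finite list, and:

- $\Theta_j$ is a compact Euclidean set containing the ball of radius $c_0$ around $\boldsymbol\theta_j^0$.
- The map $\boldsymbol\theta_j\mapsto(\boldsymbol\eta_j(\boldsymbol\theta_j,\mathbf a))_{\mathbf a}$ is one-to-one on $\Theta_j$. On a neighborhood of $\Theta_j$ it is twice continuously differentiable, with components in $\mathcal H$.
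- There is a fixed function $\mu$ on $\mathcal H$, such as the mean response, with $\mu(\boldsymbol\eta_k(\boldsymbol\theta_k,1))>\mu(\boldsymbol\eta_k(\boldsymbol\theta_k,0))$ for all $k\le K$ and $\boldsymbol\theta_k\in\Theta_k$.

**D.** $c_0\le\mathbb P(A_k=1\mid A_l,\ l\ne k)\le1-c_0$ for every $k$.

**E.** $\mathbb E|F(\mathbf A)-\mathbb EF(\mathbf A)|^4\le MK^2$ for every $F$ that is 1-Lipschitz in Hamming distance.

**Remark 1.** Conditions A, B and D are uniform, bounded-degree counterparts of the assumptions in Theorem 1 of Lee and Gu (2024). The last part of C excludes sign flips. Some restriction on $\Theta$ is needed even for fixed $K$, since the unrestricted Normal-DINA likelihood is unbounded.

Condition E expresses weak dependence. Both D and E hold for independent attributes, and for Markov chains, whose initial and transition probabilities are bounded away from 0 and 1. In those cases the Doob martingale of $F$ has bounded increments. The simulation design in equation (28) of Lee and Gu, with uniform proportions, satisfies A, D and E for all $K$. These two population conditions concern only $\mathbf p^0$; the fitted $\mathbf p$ is unrestricted.

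### 2.2 Sharpenable and Atomless Models

The lower bound uses the following property. It says that the item parameters can be moved so as to magnify all log-likelihood ratios between patterns, to first order.

**Definition 1 (Sharpenable model).** *The model is sharpenable if there are uniformly bounded vectors $\mathbf v_j$ and functions $r_j$ such that, for all $y$ and $\mathbf a$,*
$$
\frac{d}{dt}\Big|_{t=0}\log g\big(y;\boldsymbol\eta_j(\boldsymbol\theta_j^0+t\mathbf v_j,\mathbf a)\big)=\log g\big(y;\boldsymbol\eta_j(\boldsymbol\theta_j^0,\mathbf a)\big)-r_j(y).\tag{1}
$$

**Example 1 (ExpDINA).** Every ExpDINA model is sharpenable. Here $\boldsymbol\theta_j=(\boldsymbol\eta_{(0)},\boldsymbol\eta_{(1)})$, and an examinee has natural parameter $\boldsymbol\eta_{(1)}$ exactly when all required attributes are mastered. At the true values let $\mathbf w=\boldsymbol\eta_{(1)}-\boldsymbol\eta_{(0)}$. By convexity of $\psi$, some $\lambda\in[0,1]$ satisfies
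$$\psi(\boldsymbol\eta_{(1)})-\psi(\boldsymbol\eta_{(0)})=\mathbf w^\top\{\lambda\nabla\psi(\boldsymbol\eta_{(0)})+(1-\lambda)\nabla\psi(\boldsymbol\eta_{(1)})\}.$$
Take $\mathbf v_j=(-\lambda\mathbf w,(1-\lambda)\mathbf w)$. The derivatives in (1) for the two classes then differ by $\mathbf w^\top\mathbf T(y)-\psi(\boldsymbol\eta_{(1)})+\psi(\boldsymbol\eta_{(0)})$. This is the difference of the two log densities, so (1) holds.

**Example 2 (Dispersion models).** Suppose $\boldsymbol\theta_j=(\boldsymbol\beta_j,\gamma_j)$ with $\gamma_j>0$, and the log density has the form
$$-d_j(y,\boldsymbol\beta_j,\mathbf a)/\gamma_j+b_j(y,\gamma_j).$$
Then (1) holds with $\mathbf v_j=(\mathbf 0,-\gamma_j^0)$. This covers additive and all-effect models with Normal, lognormal, logistic-Normal, Gamma or inverse Gaussian responses and one dispersion parameter per item. In particular it covers the lognormal-ACDM.

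The sharpest upper bound uses continuity of the responses.

**Definition 2 (Atomless family).** *The family is atomless if $\nu\{y:\mathbf v^\top\mathbf T(y)=z\}=0$ for all $\mathbf v\ne\mathbf 0$ and $z\in\mathbb R$.*

All families named in Example 2 are atomless, as is the Beta family. The Bernoulli and Poisson families are not.

## 3 The Sample Size Required by the MLE

### 3.1 A Sharp Threshold under Weak Dependence

**Definition 3 (Critical sample size).** *Let $f^*_{\boldsymbol\theta}(\mathbf y)=\max_{\boldsymbol\alpha}f_{\boldsymbol\theta}(\mathbf y\mid\boldsymbol\alpha)$, and define*
$$
\Delta(\boldsymbol\theta)=\mathbb E\log\frac{f^*_{\boldsymbol\theta}(\mathbf Y)}{f_0(\mathbf Y)},\qquad
\Delta^*=\max_{\boldsymbol\theta\in\Theta}\Delta(\boldsymbol\theta),\qquad N^*=e^{\Delta^*}.
$$

Up to an additive constant, $\Delta$ is the population objective of the joint MLE. The first proposition locates $N^*$. Here $I(\mathbf A;\mathbf Y)$ denotes mutual information.

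**Proposition 1.** *Under A–D there is $c>0$ such that*
$$cK\le I(\mathbf A;\mathbf Y)\le\Delta(\boldsymbol\theta^0)-cK,\qquad\Delta^*\le K\log2-cK.$$
*If the model is sharpenable, then also $\Delta^*\ge\Delta(\boldsymbol\theta^0)+cK$.*

We now state the lower bound and its converse.

**Theorem 1.** *Suppose A–E hold and the model is sharpenable. There are constants $\delta>0$ and $C<\infty$ such that, for every fixed $\varepsilon\in(0,1)$, if $K^4\le N\le(1-\varepsilon)N^*$, then with probability tending to one*
$$\mathrm{err}(\widehat{\boldsymbol\theta})\ge\delta\qquad\text{and}\qquad\Delta(\widehat{\boldsymbol\theta})\ge\Delta^*-C.$$

**Theorem 2.** *Suppose A–E hold. The MLE is consistent in each of the following cases:*

*(a) $N/N^*\to\infty$;*

*(b) the family is atomless and $N\ge(1+\varepsilon)N^*$ for a fixed $\varepsilon>0$.*

The constant $\delta$ does not depend on $\varepsilon$. For a sharpenable model with an atomless family, the error is therefore at least $\delta$ at $N\approx0.99N^*$ and tends to zero at $N\approx1.01N^*$. By Proposition 1, the average number of examinees per latent class at this threshold is exponentially small.

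We next explain the idea of the proofs. Two kinds of fit compete. The true parameters attain a normalized log-likelihood of $0$. Alternatively, one can put mass $1/N$ on the best-fitting pattern of each examinee, which attains at least about $\Delta(\boldsymbol\theta)-\log N$. The best fit of the second kind beats the truth when $N<N^*$.

The main task is to show that no intermediate fit changes this comparison. Identifiability supplies the needed gap. If $\boldsymbol\theta$ is wrong, then every mixture $f_{\boldsymbol\theta,\mathbf p}$ is at Kullback–Leibler distance of order $K$ from $f_0$. So a wrong $\boldsymbol\theta$ can compete only by fitting examinees individually. We make this precise by constructing a bound in the dual of the likelihood problem, whose general form is due to Lindsay (1983). In the construction, each pattern effectively serves boundedly many examinees. In atomless families it serves essentially one, which gives the exact constant.

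Biroli and Mézard (2024) found transitions on the same exponential scale for kernel density estimators, where a few observations dominate the estimate. Their weights are fixed and their results concern exponential rates. Here the weights are optimized, the target is a structural parameter, and the critical sample size itself is determined.

### 3.2 Bounds without Weak Dependence

Condition E excludes a strong common ability behind all attributes. Without it, the required sample size is still exponential.

**Proposition 2.** *Suppose A–D hold. The MLE is consistent if $N\ge2^K$. If the model is sharpenable, there are $b,\delta>0$ such that $\mathbb P(\mathrm{err}(\widehat{\boldsymbol\theta})\ge\delta)\to1$ whenever $K^4\le N\le e^{bK}$.*

The data contain enough information long before the threshold. Let the block $B_j$ consist of

- all items that share an attribute with item $j$, including $j$ itself;
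- the item $l\le K$, for each attribute $l$ measured by one of those items.

Compute the marginal MLE from the items in $B_j$ alone, and let $\widetilde{\boldsymbol\theta}_j$ be its $j$th component. This is a composite likelihood method in the spirit of Lindsay (1988). Each fit has bounded dimension.

**Proposition 3.** *Under A–D, $\mathbb E\,\mathrm{err}(\widetilde{\boldsymbol\theta})\to0$ as $N\to\infty$, uniformly in $K$.*

## 4 An Example with Normal Responses

Let the attributes be independent and uniform, each with $r\ge3$ single-attribute items, where $r$ is fixed. For an item measuring attribute $k$, let
$$Y_j\mid\mathbf A\sim\text{Normal}\big((2A_k-1)\beta_j,\,1\big),\qquad\beta_j^0=r^{-1/2},\qquad\Theta_j=[\beta_j^0/2,\,2\beta_j^0].$$
Take $\nu$ to be the standard Normal law. Conditions A–E hold, the family is atomless, and (1) holds with $v_j=\beta_j^0$.

Let $Z$ be standard Normal and $\zeta=\mathbb E|1+Z|\approx1.167$. The function $\Delta$ is a sum over attributes. An attribute whose items have coefficients $\boldsymbol\beta\in\mathbb R^r$ contributes
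$$
\|\boldsymbol\beta\|\,\mathbb E\Big|\frac{\boldsymbol\beta^\top\boldsymbol\beta^0}{\|\boldsymbol\beta\|}+Z\Big|-\frac{\|\boldsymbol\beta\|^2}2+\frac12-\mathbb E\log\cosh(1+Z).
$$
Since $\mathbb E|x+Z|$ increases strictly with $|x|$, the unique maximizer is $\zeta\boldsymbol\beta^0$. Thus $N^*=e^{RK}$, where
$$R=\frac{1+\zeta^2}2-\mathbb E\log\cosh(1+Z)\approx0.517,\qquad e^R\approx1.68.$$

If $\Delta(\widehat{\boldsymbol\theta})\ge\Delta^*-C$, then only boundedly many attributes can have coefficients outside a given neighborhood of that maximizer. Theorems 1 and 2 therefore give the following limits in probability:
$$
\begin{aligned}
\frac1J\sum_j|\widehat\beta_j-\zeta\beta_j^0|&\to0&&\text{if }K^4\le N\le(1-\varepsilon)e^{RK},\\
\frac1J\sum_j|\widehat\beta_j-\beta_j^0|&\to0&&\text{if }N\ge(1+\varepsilon)e^{RK}.
\end{aligned}
$$
The MLE overstates item discrimination by about 17% throughout the first range. Additional examinees do not reduce this limiting bias until the threshold is reached.

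## 5 Discussion

Under conditions A–E, the passage from identifiability to consistency survives with exponentially fewer examinees than latent classes. For ExpDINA and dispersion models it stops at $N^*$. Below that size, the saturated marginal likelihood inherits the incidental parameter bias that marginalization is meant to remove.

Several questions remain. *First*, for discrete responses we locate the threshold only up to a diverging factor, because ties between patterns may let one pattern serve several examinees. Our lower bound also does not cover the general Poisson-ACDM, which need not be sharpenable. *Second*, without condition E we have only the bounds of Proposition 2. An exact threshold for higher-order attribute models would be useful. *Third*, the results are asymptotic and concern the global maximizer. They do not describe the local solutions reached by an EM algorithm.

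## Supplementary Material

Throughout, A–D are assumed, and E is used only where stated. The letters $c,C$ denote positive constants that may change between occurrences but do not depend on $K$, $N$ or $\boldsymbol\theta$. Unmarked expectations refer to the true model, and $\mathbb E_{\boldsymbol\theta,\boldsymbol\alpha}$ refers to $f_{\boldsymbol\theta}(\cdot\mid\boldsymbol\alpha)$. Write $\bar L(\boldsymbol\theta)=\mathbb EL_N(\boldsymbol\theta)$. By A, $2K\le J\le MK$.

### S.1 Concentration

Put $W_j(\mathbf y)=1+\|\mathbf T(y_j)\|$. All natural parameters lie in one compact subset of $\mathcal H$. Hence, given $\mathbf A$, the $W_j$ are independent and satisfy $\mathbb E(e^{cW_j}\mid\mathbf A)\le C$. Moreover,
$$
\log g(y_j;\boldsymbol\eta_{j,\boldsymbol\alpha})\ \text{ has absolute value at most }CW_j\text{ and is }CW_j\text{-Lipschitz in }\boldsymbol\theta_j.\tag{S1}
$$
In particular,
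$$|\Delta(\boldsymbol\theta)-\Delta(\boldsymbol\theta^0)|\le CK\,\mathrm{err}(\boldsymbol\theta).\tag{S2}$$

Call $F$ *regular* if $|F(\mathbf y)-F(\mathbf y')|\le C\{W_j(\mathbf y)+W_j(\mathbf y')\}$ whenever $\mathbf y$ and $\mathbf y'$ differ only in coordinate $j$. By (S1), $\log f_0$ and $\log f^*_{\boldsymbol\theta}$ are regular. Constants, and differences of two regular functions, are also regular.

**Lemma S.1.** *Assume E and fix $b>0$. If $U,V$ are regular, $\mathbb EU\le m$ and $\mathbb EV\le m-bK$, then*
$$\mathbb E\log(e^U+e^V)\le m+o(1),$$
*uniformly in $U$, $V$ and $m$.*

*Proof.* Adding a nonnegative constant to $U$, we may assume $\mathbb EU=m$. Let $F=V-U$, so that $\mathbb EF\le-bK$.

Changing one attribute changes the conditional laws of at most $M$ responses. Coupling the remaining responses shows that $\boldsymbol\alpha\mapsto\mathbb E(F\mid\mathbf A=\boldsymbol\alpha)$ is $C$-Lipschitz. By E, its fourth central moment is at most $CK^2$.

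Given $\mathbf A$, the Doob martingale of $F$ along $Y_1,\dots,Y_J$ has $j$th increment bounded by $CW_j$. Burkholder's inequality gives $\mathbb E|F-\mathbb E(F\mid\mathbf A)|^4\le CK^2$. Therefore $\mathbb E|F-\mathbb EF|^4\le CK^2$. Finally,
$$
\log(1+e^F)\le e^{-bK/2}+(F+bK/2)_+\le e^{-bK/2}+\frac{|F-\mathbb EF|^4}{(bK/2)^3},
$$
and the right side has expectation $O(1/K)$. ∎

**Lemma S.2.** *We have $\Delta(\boldsymbol\theta)-\log N\le\bar L(\boldsymbol\theta)\le\Delta(\boldsymbol\theta)$. If $N\ge K^4$, then $\sup_\Theta|L_N-\bar L|\to0$ in probability.*

*Proof.* Write $L_N=\Delta_N+G$, where
$$
\Delta_N(\boldsymbol\theta)=\frac1N\sum_i\log\frac{f^*_{\boldsymbol\theta}(\mathbf Y_i)}{f_0(\mathbf Y_i)},\qquad
G(\boldsymbol\theta)=\max_{\mathbf p}\frac1N\sum_i\log\frac{f_{\boldsymbol\theta,\mathbf p}(\mathbf Y_i)}{f^*_{\boldsymbol\theta}(\mathbf Y_i)}.
$$
Every summand of $G$ is nonpositive. Placing mass $1/N$ on a best pattern for each observation gives $G\ge-\log N$. This proves the first claim.

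Now replace one observation, and let $\mathbf p$ be optimal before the replacement. Multiply $\mathbf p$ by $1-1/N$ and put the remaining mass on a best pattern for the new observation. The unchanged summands lose at most $1$ in total, and the new summand is at least $-\log N$. By symmetry, $NG$ changes by at most $1+\log N$.

Apply McDiarmid's inequality to $G$. Apply Bernstein's inequality to $\Delta_N$, whose summands have subexponential norm at most $CK$. For fixed $\boldsymbol\theta$ and $t\in(0,1)$, this gives
$$
\mathbb P(|L_N-\bar L|>2t)\le2e^{-2Nt^2/(1+\log N)^2}+2e^{-cNt^2/K^2}\le4e^{-ct^2K^2}.
$$

In the norm $\max_j\|\boldsymbol\theta_j\|$, the set $\Theta$ has a $K^{-2}$-net of size $e^{O(K\log K)}$. A union bound controls the deviations on this net. By (S1), $L_N$ has a Lipschitz constant with expectation at most $CK$, and $\bar L$ is $CK$-Lipschitz. Passing from the net to $\Theta$ therefore costs $O_{\mathbb P}(1/K)$. ∎

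### S.2 Quantitative Identifiability

The next lemma is a local, uniform form of the three-view argument of Hall and Zhou (2003), Allman et al. (2009) and Lee and Gu (2024).

**Lemma S.3.** *For every $t>0$ there is $\rho(t)\in(0,1]$, independent of $K$ and $j$, with the following property. If $\|\boldsymbol\theta_j-\boldsymbol\theta_j^0\|\ge t$, then for every $\mathbf p$ the densities of $\mathbf Y_{B_j}$ under $f_{\boldsymbol\theta,\mathbf p}$ and $f_0$ are at $L^1$ distance at least $\rho(t)$.*

*Proof.* We first show that equality of these densities forces $\boldsymbol\theta_j=\boldsymbol\theta_j^0$. Write $P_{i,\mathbf a}$ for the true law of item $i$ when its parents equal $\mathbf a$. Two distinct probability measures are linearly independent. By B, for each $I\subseteq[K]$ the products
$$\Pi_{I,\mathbf b}=\bigotimes_{l\in I}P_{l,b_l},\qquad\mathbf b\in\{0,1\}^I,$$
are therefore linearly independent.

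Fix $k\in\mathrm{pa}(j)$. Let $i>2K$ be its third item from B, and put $I=\mathrm{pa}(i)\setminus\{k\}$ and $\mathbf Z=(\mathbf Y_I,Y_i)$. All the items involved belong to $B_j$. In both models, $Y_k$, $Y_{K+k}$ and $\mathbf Z$ are independent given $A_k$. The true law of $\mathbf Z$ given $A_k=a$ is
$$\sum_{\mathbf b}\mathbb P(\mathbf A_I=\mathbf b\mid A_k=a)\,\Pi_{I,\mathbf b}\otimes P_{i,(a,\mathbf b)}.$$
The weights are positive by D. If the laws for $a=0,1$ agreed, linear independence would give $P_{i,(0,\mathbf b)}=P_{i,(1,\mathbf b)}$ for all $\mathbf b$, contrary to B. So they differ.

It follows that the measures $\mathbb P((Y_k,Y_{K+k})\in\cdot\,,\ \mathbf Z\in E)$, as $E$ varies, span the two-dimensional space
$$\mathcal V=\mathrm{span}\{P_{k,a}\otimes P_{K+k,a}:a=0,1\}.$$
The span of the two corresponding product measures of the alternative model contains $\mathcal V$, and hence equals it. A combination of the two generators of $\mathcal V$ with both coefficients nonzero has tensor rank two, so it is not a product measure. The alternative product measures are thus the true ones in some order, and C fixes the order. Hence $\boldsymbol\theta_k=\boldsymbol\theta_k^0$ for all $k\in\mathrm{pa}(j)$. This settles the case $j\le K$.

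For $j>K$, the true law of $(\mathbf Y_{\mathrm{pa}(j)},Y_j)$ is
$$\sum_{\mathbf b}\mathbb P(\mathbf A_{\mathrm{pa}(j)}=\mathbf b)\,\Pi_{\mathrm{pa}(j),\mathbf b}\otimes P_{j,\mathbf b}.$$
The alternative model has the same factors $\Pi_{\mathrm{pa}(j),\mathbf b}$. Linear independence and positivity of the weights identify every $P_{j,\mathbf b}$. By C, $\boldsymbol\theta_j=\boldsymbol\theta_j^0$.

It remains to make the conclusion uniform. By A and C, the blocks have bounded size and finitely many forms up to relabeling. For each form, consider the true and alternative item parameters together with the two distributions of the block's parents. Condition B, the lower bounds on true marginal probabilities implied by D, and $\|\boldsymbol\theta_j-\boldsymbol\theta_j^0\|\ge t$ define a compact set. The $L^1$ distance is continuous and positive on this set, so it has a positive minimum. ∎

We convert this into a test statistic whose exponential is an e-variable in the sense of Grünwald et al. (2024).

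**Lemma S.4.** *For each $\delta>0$ there is $s\in(0,1)$ such that, whenever $\mathrm{err}(\boldsymbol\theta)\ge\delta$, some regular function $S$ satisfies*
$$\mathbb ES\ge3sK,\qquad\mathbb E_{\boldsymbol\theta,\boldsymbol\alpha}e^S\le1\quad\text{for all }\boldsymbol\alpha.$$
*Consequently $\mathbb E\log(f_{\boldsymbol\theta,\mathbf p}/f_0)\le-3sK$ for all $\mathbf p$.*

*Proof.* The sets $\Theta_j$ have bounded diameter, so at least $c\delta K$ items satisfy $\|\boldsymbol\theta_j-\boldsymbol\theta_j^0\|\ge\delta/2$. Each block meets boundedly many others. We can therefore choose at least $c\delta K$ such items with disjoint blocks. Let $\rho=\rho(\delta/2)$.

For a chosen $j$, the true block density is at $L^1$ distance at least $\rho$ from the convex hull of the conditional block densities under $\boldsymbol\theta$. The Hahn–Banach theorem gives a function of $\mathbf y_{B_j}$, with values in $[-1,1]$, that separates them by $\rho$. Subtracting its largest conditional mean under $\boldsymbol\theta$ gives a function $\phi_j$ with
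$$\mathbb E\phi_j\ge\rho,\qquad\mathbb E_{\boldsymbol\theta,\boldsymbol\alpha}\phi_j\le0\quad\text{for all }\boldsymbol\alpha.$$
Its range has length at most 2, so Hoeffding's lemma gives $\mathbb E_{\boldsymbol\theta,\boldsymbol\alpha}\exp(\rho\phi_j-\rho^2/2)\le1$.

Let $S=\sum_j(\rho\phi_j-\rho^2/2)$, summed over the chosen items. The blocks are disjoint, so local independence gives $\mathbb E_{\boldsymbol\theta,\boldsymbol\alpha}e^S\le1$. Changing one response changes $S$ by at most 2, and $\mathbb ES\ge c\delta\rho^2K/2$. For the last claim, Jensen's inequality gives $\mathbb E\log(f_{\boldsymbol\theta,\mathbf p}e^S/f_0)\le0$. ∎

### S.3 Proof of Proposition 1

*Mutual information.* Given $Y_1,\dots,Y_{k-1}$, the probability that $A_k=1$ lies in $[c_0,1-c_0]$, by D. The two conditional laws of $Y_k$ are uniformly separated, by B and compactness. The chain rule and Pinsker's inequality give
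$$I(\mathbf A;\mathbf Y)\ge\sum_{k=1}^KI(A_k;Y_k\mid Y_1,\dots,Y_{k-1})\ge cK.$$

*The gain from maximizing over patterns.* Choose a set $\mathcal K$ of at least $K/M^2$ attributes, no two of which share an item. Flips of these attributes change the conditional log-likelihood additively. Let $\xi_k$ be the change in $\log f_{\boldsymbol\theta^0}(\mathbf Y\mid\mathbf A)$ caused by flipping $A_k$. Then
$$
\Delta(\boldsymbol\theta^0)-I(\mathbf A;\mathbf Y)=\mathbb E\log\frac{f^*_{\boldsymbol\theta^0}(\mathbf Y)}{f_{\boldsymbol\theta^0}(\mathbf Y\mid\mathbf A)}\ge\sum_{k\in\mathcal K}\mathbb E(\xi_k)_+\ge cK.\tag{S3}
$$
To justify the last step, condition on $\mathbf A$. The variable $\xi_k$ is not almost surely zero and $e^{\xi_k}$ has mean one, so $(\xi_k)_+$ has positive mean. This mean is a continuous function of at most $M$ pairs of natural parameters, with one pair at distance at least $c_0$. Compactness bounds it away from zero.

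*The upper bound.* Start from a best pattern under $\boldsymbol\theta$ and flip any subset of $\mathcal K$. By (S1),
$$
\sum_{\boldsymbol\alpha}f_{\boldsymbol\theta}(\mathbf Y\mid\boldsymbol\alpha)\ge f^*_{\boldsymbol\theta}(\mathbf Y)\prod_{k\in\mathcal K}\Big(1+\exp\Big\{-C\sum_{j:\,q_{j,k}=1}W_j\Big\}\Big).
$$
By convexity, each factor has expected logarithm at least $c$. The left side is $2^K$ times a density, and Kullback–Leibler divergence is nonnegative. Hence $\Delta(\boldsymbol\theta)+cK\le K\log2$.

*Sharpenable models.* Let $\boldsymbol\alpha^*(\mathbf Y)$ be a best pattern under $\boldsymbol\theta^0$. With $\mathbf v=(\mathbf v_j)_j$, put
$$\varphi(t)=\mathbb E\log\frac{f_{\boldsymbol\theta^0+t\mathbf v}(\mathbf Y\mid\boldsymbol\alpha^*(\mathbf Y))}{f_0(\mathbf Y)}.$$
For $0\le t\le c$, condition C gives $\boldsymbol\theta^0+t\mathbf v\in\Theta$ and $|\varphi''(t)|\le CK$. Also $\varphi(0)=\Delta(\boldsymbol\theta^0)$ and $\varphi(t)\le\Delta^*$. By (1),
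$$\varphi'(0)=\mathbb E\log f^*_{\boldsymbol\theta^0}(\mathbf Y)-\sum_j\mathbb Er_j(Y_j).$$
At the true pattern the left side of (1) has mean zero, so $\sum_j\mathbb Er_j(Y_j)=\mathbb E\log f_{\boldsymbol\theta^0}(\mathbf Y\mid\mathbf A)$. Thus $\varphi'(0)\ge cK$ by (S3). A sufficiently small constant $t$ gives $\Delta^*\ge\Delta(\boldsymbol\theta^0)+cK$. ∎

### S.4 Upper Bounds on the Profile Likelihood

We first show that continuous responses leave few nearly optimal patterns. The argument is in the spirit of isolation lemmas for random objectives (Beier and Vöcking, 2006).

A family $\mathcal N\subseteq\{0,1\}^K$ *shatters* $I\subseteq[K]$ if its restrictions to $I$ exhaust $\{0,1\}^I$. We use the lemma of Pajor (1985): every such family shatters at least $|\mathcal N|$ sets.

**Lemma S.5.** *Suppose the family is atomless, and fix $t>0$. Let*
$$\mathcal N=\{\boldsymbol\alpha:f_{\boldsymbol\theta}(\mathbf Y\mid\boldsymbol\alpha)\ge e^{-t}f^*_{\boldsymbol\theta}(\mathbf Y)\}.$$
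*Then $\sup_\Theta\mathbb E|\mathcal N|=e^{o(K)}$.*

*Proof.* For $k\le K$, let $Z_k$ be the log-likelihood ratio of $\alpha_k=1$ to $\alpha_k=0$ from item $k$, computed under $\boldsymbol\theta$. Up to a term free of $\boldsymbol\alpha$,
$$\log f_{\boldsymbol\theta}(\mathbf Y\mid\boldsymbol\alpha)=\sum_k\alpha_kZ_k+H(\boldsymbol\alpha),$$
where $H$ depends only on the responses to items $j>K$.

Fix $I\subseteq[K]$, and condition on $\mathbf A$ and on all responses outside $I$. The variables $Z_k$, $k\in I$, are then independent, and the function
$$H_I(\mathbf a)=\max_{\boldsymbol\alpha:\,\boldsymbol\alpha_I=\mathbf a}\Big\{\sum_{k\notin I}\alpha_kZ_k+H(\boldsymbol\alpha)\Big\}$$
is fixed. If $\mathcal N$ shatters $I$, then all values of $\mathbf a^\top\mathbf Z_I+H_I(\mathbf a)$ lie in an interval of length $t$.

Suppose two vectors $\mathbf z,\mathbf z'$ both have this property in place of $\mathbf Z_I$. Then
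$$\|\mathbf z-\mathbf z'\|_1=\max_{\mathbf a}\mathbf a^\top(\mathbf z-\mathbf z')-\min_{\mathbf a}\mathbf a^\top(\mathbf z-\mathbf z')\le2t.$$
So shattering confines $\mathbf Z_I$ to a fixed $\ell^1$ ball of radius $2t$. For every $\lambda>0$, Markov's inequality bounds its probability by $e^{2\lambda t}\omega(\lambda)^{|I|}$. Here $\omega(\lambda)$ is the supremum of $\mathbb E(e^{-\lambda|Z_k-z|}\mid\mathbf A)$ over $z$ and all admissible true and fitted parameters. Summing over $I$ and applying Pajor's lemma gives
$$\mathbb E|\mathcal N|\le e^{2\lambda t}(1+\omega(\lambda))^K.$$

It suffices to show that $\omega(\lambda)\to0$ as $\lambda\to\infty$. Up to a shift, $Z_k=\mathbf w^\top\mathbf T(Y_k)$. By C, $\mathbf w$ ranges over a compact set that excludes $\mathbf 0$, and the natural parameter of $Y_k$ also ranges over a compact set. The laws of $\mathbf w^\top\mathbf T(Y_k)$ thus lie in a weakly compact set of atomless laws. Weak convergence to an atomless law implies uniform convergence of distribution functions. Hence the mass of an interval tends to zero with its length, uniformly over this set and over the location of the interval. This gives $\omega(\lambda)\to0$. ∎

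Next we state the dual bound. Let $u\ge f^*_{\boldsymbol\theta}$ be a function with $\log u(\mathbf Y)$ integrable, and set
$$X_i(\boldsymbol\alpha)=\frac{f_{\boldsymbol\theta}(\mathbf Y_i\mid\boldsymbol\alpha)}{u(\mathbf Y_i)}\in[0,1].$$
Let $w_i>0$ be any weights, possibly depending on the data. Apply the arithmetic–geometric mean inequality to the numbers $w_i\sum_{\boldsymbol\alpha}p_{\boldsymbol\alpha}X_i(\boldsymbol\alpha)$, and maximize over $\mathbf p$. This gives
$$
L_N(\boldsymbol\theta)\le\frac1N\sum_i\log\frac{u(\mathbf Y_i)}{Nf_0(\mathbf Y_i)}+\log\max_{\boldsymbol\alpha}\sum_iw_iX_i(\boldsymbol\alpha)-\frac1N\sum_i\log w_i.\tag{S4}
$$

We also need a maximal inequality. Suppose variables $X_i(\boldsymbol\alpha)\in[0,1]$ are independent across $i$, and $\sum_i\mathbb EX_i(\boldsymbol\alpha)\le m$ for every $\boldsymbol\alpha$. Since $e^{\lambda x}\le1+x(e^\lambda-1)$ on $[0,1]$, summing exponential moments over the $2^K$ patterns gives
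$$
\mathbb E\max_{\boldsymbol\alpha}\sum_iX_i(\boldsymbol\alpha)\le\frac{K\log2+m(e^\lambda-1)}{\lambda}\qquad(\lambda>0).\tag{S5}
$$

**Lemma S.6.** *Assume E.*

*(a) Uniformly in $N$ and $\boldsymbol\theta$,*
$$\bar L(\boldsymbol\theta)\le\mathbb E\log\Big(1+\frac{K^2f^*_{\boldsymbol\theta}}{Nf_0}\Big)+o(1).$$

*(b) Fix $\delta>0$ and take $s$ from Lemma S.4. Uniformly in $N$ and in $\boldsymbol\theta$ with $\mathrm{err}(\boldsymbol\theta)\ge\delta$,*
$$\bar L(\boldsymbol\theta)\le\max\{\Delta(\boldsymbol\theta)-\log N,\,-sK\}+\log(1/s)+o(1).$$

*(c) If the family is atomless, (b) holds without the term $\log(1/s)$.*

*Proof.* (a) Take $u=f^*_{\boldsymbol\theta}+(N/K^2)f_0$. Then $\sum_i\mathbb EX_i(\boldsymbol\alpha)\le K^2$. With $\lambda=K^{-1/2}$, the right side of (S5) is $K^2(1+o(1))$. Take expectations in (S4) with $w_i=1$, and use Jensen's inequality.

(b) With $S$ from Lemma S.4, take
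$$u=f^*_{\boldsymbol\theta}+Ne^{sK-S}f_0.$$
Then, for every $\boldsymbol\alpha$,
$$\sum_i\mathbb EX_i(\boldsymbol\alpha)\le e^{-sK}\,\mathbb E_{\boldsymbol\theta,\boldsymbol\alpha}e^S\le e^{-sK}.\tag{S6}$$
With $\lambda=sK$, the right side of (S5) is at most $(K\log2+1)/(sK)$, which is at most $1/s$ for $K\ge4$.

Next, $u/(Nf_0)=e^U+e^V$, where $U=\log\{f^*_{\boldsymbol\theta}/(Nf_0)\}$ and $V=sK-S$. We have $\mathbb EU=\Delta(\boldsymbol\theta)-\log N$ and $\mathbb EV\le-2sK$. Lemma S.1, with $b=s$, gives
$$\mathbb E\log\frac{u}{Nf_0}\le\max\{\Delta(\boldsymbol\theta)-\log N,\,-sK\}+o(1).\tag{S7}$$
Inequality (S4) with $w_i=1$ now proves (b).

(c) Keep the same $u$ and fix $\tau\in(0,1)$. Let $\mathcal N_i=\{\boldsymbol\alpha:X_i(\boldsymbol\alpha)\ge\tau\}$. Since $u\ge f^*_{\boldsymbol\theta}$, Lemma S.5 gives $\mathbb E|\mathcal N_i|\le e^{o(K)}$.

Call observation $i$ *shared* if $\mathcal N_i$ meets $\mathcal N_{i'}$ for some $i'\ne i$. Condition on $\mathbf Y_i$, and apply a union bound, Markov's inequality and (S6). This gives
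$$\mathbb P(i\text{ is shared})\le\mathbb E|\mathcal N_i|\;e^{-sK}/\tau\to0.$$
Put $w_i=\tau$ for shared observations and $w_i=1$ otherwise. The last term of (S4) then has expectation $o(1)$.

For a given $\boldsymbol\alpha$, at most one unshared observation has $X_i(\boldsymbol\alpha)\ge\tau$. Every other observation satisfies $w_iX_i(\boldsymbol\alpha)\le\min\{X_i(\boldsymbol\alpha),\tau\}$. Therefore
$$\sum_iw_iX_i(\boldsymbol\alpha)\le1+\sum_i\min\{X_i(\boldsymbol\alpha),\tau\}.$$
Apply (S5) to $\min\{X_i(\boldsymbol\alpha),\tau\}/\tau$, with $m=e^{-sK}/\tau$ and $\lambda=sK$. We obtain
$$\mathbb E\max_{\boldsymbol\alpha}\sum_iw_iX_i(\boldsymbol\alpha)\le1+\frac{\tau K\log2+1}{sK}\le1+\frac\tau s+o(1).$$
By (S4) and (S7), part (b) holds with $\log(1+\tau/s)$ in place of $\log(1/s)$. Let $K\to\infty$ and then $\tau\to0$. ∎

### S.5 Proofs of the Main Results

For a sharpenable model, Proposition 1 and (S2) give constants $b,\delta>0$ such that
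$$\mathrm{err}(\boldsymbol\theta)<\delta\quad\Longrightarrow\quad\Delta(\boldsymbol\theta)\le\Delta^*-3bK.\tag{S8}$$
For $N\ge K^4$, comparing $\widehat{\boldsymbol\theta}$ with a maximizer of $\Delta$ and using Lemma S.2 gives
$$\bar L(\widehat{\boldsymbol\theta})\ge\Delta^*-\log N-o_{\mathbb P}(1).\tag{S9}$$
Neither statement uses E.

**Proof of Theorem 1.** Let $\Lambda=\log(N^*/N)$, so that $\Lambda\ge\varepsilon$. Suppose $\mathrm{err}(\boldsymbol\theta)<\delta$, and put
$$V=\log\frac{K^2f^*_{\boldsymbol\theta}}{Nf_0}-(\Lambda-bK).$$
By (S8), $\mathbb EV\le2\log K-2bK\le-bK$ for large $K$. Use Lemma S.6(a), the inequality $\log(1+e^{x+z})\le z_++\log(1+e^x)$, and Lemma S.1 with $U=0$. For large $K$,
$$
\bar L(\boldsymbol\theta)\le(\Lambda-bK)_++\mathbb E\log(1+e^V)+o(1)\le\Lambda-\varepsilon+o(1),
$$
uniformly over these $\boldsymbol\theta$. By (S9), $\mathrm{err}(\widehat{\boldsymbol\theta})\ge\delta$ with probability tending to one.

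On that event, (S9) and Lemma S.6(b) give
$$\Lambda-o_{\mathbb P}(1)\le\max\{\Delta(\widehat{\boldsymbol\theta})-\log N,\,-sK\}+\log(1/s).$$
Since $\Lambda>0$ and $-sK\to-\infty$, the maximum equals its first entry with probability tending to one. Hence $\Delta(\widehat{\boldsymbol\theta})\ge\Delta^*-\log(1/s)-1$ with probability tending to one. ∎

**Proof of Theorem 2.** In both cases $N\ge N^*\ge e^{cK}\ge K^4$ for large $K$. Fix $\delta>0$. Use Lemma S.6(b) in case (a) and Lemma S.6(c) in case (b). Since $\Delta(\boldsymbol\theta)-\log N\le\log(N^*/N)$, we obtain
$$\limsup_{K\to\infty}\ \sup_{\mathrm{err}(\boldsymbol\theta)\ge\delta}\bar L(\boldsymbol\theta)<0.$$
By Lemma S.2, with probability tending to one $L_N$ is negative on the whole set $\{\mathrm{err}\ge\delta\}$. But $L_N(\widehat{\boldsymbol\theta})\ge L_N(\boldsymbol\theta^0)\ge0$. ∎

**Proof of Proposition 2.** Suppose the model is sharpenable and $K^4\le N\le e^{bK}$. By (S9) and $\bar L\le\Delta$,
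$$\Delta(\widehat{\boldsymbol\theta})\ge\Delta^*-bK-o_{\mathbb P}(1).$$
The lower bound follows from (S8).

Now let $N\ge2^K$, fix any $\delta>0$, and suppose $\mathrm{err}(\boldsymbol\theta)\ge\delta$. Let $\bar{\mathbf p}$ maximize $\mathbb E\log f_{\boldsymbol\theta,\mathbf p}$ subject to $p_{\boldsymbol\alpha}\ge2^{-K-1}$ for all $\boldsymbol\alpha$. The equal mixture of the uniform distribution and a point mass at $\boldsymbol\alpha$ is feasible. The first-order condition in its direction gives
$$\mathbb E\{f_{\boldsymbol\theta}(\mathbf Y\mid\boldsymbol\alpha)/f_{\boldsymbol\theta,\bar{\mathbf p}}(\mathbf Y)\}\le2.$$

Take $u=2^{K+1}f_{\boldsymbol\theta,\bar{\mathbf p}}$, which is at least $f^*_{\boldsymbol\theta}$. Inequality (S5) applies with $m=N/2^K\ge1$, and for $\lambda=1$ its right side is at most $(K+2)m$. By (S4) and Lemma S.4,
$$\bar L(\boldsymbol\theta)\le\mathbb E\log\frac{f_{\boldsymbol\theta,\bar{\mathbf p}}}{f_0}+\log(2K+4)\le-3sK+\log(2K+4).$$
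Consistency follows as in Theorem 2. ∎

**Proof of Proposition 3.** Let $W=\sum_{i\in B_j}W_i$. The block log densities are bounded in absolute value by $CW$. On $\{W\le w\}$, all conditional block densities lie in $[e^{-Cw},e^{Cw}]$. On that set the block log density is therefore Lipschitz in the item parameters and proportions, with a constant depending only on $w$. Also $\mathbb E[W\mathbb 1(W>w)]\to0$ as $w\to\infty$, uniformly in $j$ and $K$.

The block parameter spaces are bounded and have bounded dimension. Truncation, a finite net and Chebyshev's inequality therefore give a uniform law of large numbers for the block log-likelihood, uniformly in $j$ and $K$. Thus the Kullback–Leibler divergence from the true block law to the fitted one tends to zero in probability, with the same uniformity.

By Pinsker's inequality and Lemma S.3,
$$\sup_{K,j}\mathbb P\big(\|\widetilde{\boldsymbol\theta}_j-\boldsymbol\theta_j^0\|\ge t\big)\to0\qquad\text{for each }t>0.$$
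The errors are bounded, so their expected average tends to zero. ∎
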